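# Conservative Extensions of a Fixed Sentence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conservative extensions are undecidable in the two-variable fragment FO² and in the guarded fragment GF when both the base sentence and its extension are inputs. We fix the base sentence and classify the resulting problems, for both fragments with equality and without constants. The number of models of the base that can be told apart at quantifier depth $k$ grows either at most exponentially or at least as a tower of height $\Omega(k)$. Conservativity is decidable in the first case and $\Pi^0_1$-complete in the second, and one can decide which case applies. In GF, the first case consists of the sentences with finitely many completions. In FO², it also includes the theories of graphs, tournaments and bipartite graphs, and we describe all sentences that belong to it. In the two-variable guarded fragment GF², the same criterion separates membership in ExpTime from 2ExpTime-completeness.

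## 1 Introduction

A sentence $\varphi\wedge\chi$ is a conservative extension of $\varphi$ if it has no new consequences in the signature of $\varphi$. Deciding this is 2ExpTime-complete in the description logic $\mathcal{ALC}$ [2]. Jung, Lutz, Martel, Schneider and Wolter [1] proved the same for GF², and showed that the problem is undecidable in FO² and in GF.

In their reductions, the base $\varphi$ is designed to describe a machine or a tiling system. In applications, the base is usually given: one ontology or specification is extended many times. Undecidability of the general problem says nothing about any particular base, which may constrain its predicates so tightly that they cannot represent a computation. We therefore ask:

1. For which sentences $\varphi$ is the set of conservative extensions of $\varphi$ decidable?
2. Can these sentences be recognized, and which property of their models accounts for decidability?

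We answer both questions for FO² and GF, with equality and without constants. Let $g_\varphi(k)$ be the number of models of $\varphi$ up to equivalence at quantifier depth $k$. Our main result, Theorem 20, is a dichotomy. Either $g_\varphi(k)\le 2^{O(k)}$ and conservativity over $\varphi$ is decidable, or $g_\varphi$ grows as a tower and conservativity over $\varphi$ is $\Pi^0_1$-complete. It is decidable which alternative holds.

The criterion has different content in the two logics. In GF, *every* sentence with infinitely many completions has an undecidable conservativity problem. In FO², there are decidable cases with infinitely many completions. For example, conservativity over the theory of loop-free undirected graphs is decidable, although extensions may introduce arbitrary unary and binary predicates. Adding one unconstrained unary predicate to the base makes it undecidable. We show that graphs, tournaments and bipartite graphs are the only sources of such examples. For GF², we obtain a corresponding dichotomy between ExpTime and 2ExpTime-completeness.

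Our reductions follow [1, 2] in letting the extension search for a defect in an encoded computation. What is new is that the encoding is found inside an arbitrary base, together with a decision procedure for all bases where none exists. The closest precursor of our argument for GF is due to Jung, Lutz, Pulcini and Wolter [4]. They show that incomplete types of an ontology can take the place of helper symbols when separating data examples. Classifications by individual ontology have been studied for query evaluation [3], but we know of none for conservative extensions. For FO², we use the kings of Grädel, Kolaitis and Vardi [5] and an argument in the style of Otto's work on ordered structures [7].

## 2 Preliminaries

Signatures are finite sets of predicates of positive arity, and equality is always available. FO² uses the variables $x,y$ and predicates of arity at most two. In GF, quantifiers have the form $\exists\bar y(\alpha\wedge\psi)$ or its dual, where the atom or equality $\alpha$ contains $\bar y$ and all free variables of $\psi$. GF² is the intersection of the two. Over predicates of arity at most two, every GF-formula with at most one free variable becomes a GF²-formula by renaming variables.

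The *depth* of a formula is its quantifier depth, a guarded block counting once. We put $\mathrm{tow}(0)=1$ and $\mathrm{tow}(k+1)=2^{\mathrm{tow}(k)}$.

Throughout, $F$ is one of these three fragments, $\varphi$ is an $F$-sentence, and $\Sigma$ is its signature. Two structures are *equivalent* if they satisfy the same $F(\Sigma)$-sentences. Distances and components refer to the Gaifman graph for $\Sigma$.

**Definition 1.**

1. A *witness* for an $F$-sentence $\chi$ is an $F(\Sigma)$-sentence $\psi$ such that $\varphi\wedge\psi$ is satisfiable and $\varphi\wedge\chi\wedge\psi$ is not. If there is none, $\varphi\wedge\chi$ is a *conservative extension* of $\varphi$. The set of such $\chi$, over all signatures, is denoted $\mathrm{CE}_F(\varphi)$.
2. A *completion* of $\varphi$ is the $F(\Sigma)$-theory of a model of $\varphi$.
3. $g_\varphi(k)$ is the number of distinct restrictions of completions to sentences of depth at most $k$.

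All three fragments have the finite model property. Satisfiability is in NExpTime for FO² [5], in 2ExpTime for GF and in ExpTime for GF² [6]. Witnesses can thus be recognized, and $\mathrm{CE}_F(\varphi)\in\Pi^0_1$.

From a finite $\Sigma$-structure $\mathfrak A$, one can compute an $F(\Sigma)$-sentence $\delta_{\mathfrak A}$ whose models are exactly the structures equivalent to $\mathfrak A$. This is the usual Scott sentence, see e.g. [9]. One chooses $k$ such that the depth-$k$ type of a pair in $\mathfrak A$ (in GF, of a guarded tuple) determines its depth-$(k+1)$ type. The sentence states these implications and lists the realized types.

**Lemma 2.** *$\chi\in\mathrm{CE}_F(\varphi)$ iff every finite model of $\varphi$ is equivalent to a finite model of $\chi$.*

*Proof.* If a finite model $\mathfrak A$ of $\varphi$ is equivalent to no finite model of $\chi$, then $\delta_{\mathfrak A}$ is a witness by the finite model property. If $\psi$ is a witness, then a finite model of $\varphi\wedge\psi$ is equivalent to no model of $\chi$. ∎

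**Example 3.** (1) Let $\varphi_{\rm gr}=\forall xy(Exy\to Eyx\wedge x\ne y)$. In GF it has three completions, according to whether all, some but not all, or none of the vertices are isolated.

In FO² its growth is at least exponential. Start with a 4-cycle, and alternately add one or two isolated vertices and one or two vertices adjacent to all others. Sentences of depth $O(k)$ recover the last $k$ choices.

(2) Let $\varphi_{\rm or}$ say that $R$ is asymmetric and that every element has an $R$-successor and an $R$-predecessor. In GF this sentence has a single completion. We will see that in FO² it has tower growth.

## 3 Undecidability

We first isolate what the reductions require of the base. Given formulas $\lambda_a(x)$, we say that an element *has label $a$* if it satisfies $\lambda_a$.

**Definition 4.** A GF-sentence $\varphi$ *encodes trees* if, from every finite set $\Lambda$, one can compute a number $r$ and GF$(\Sigma)$-formulas $\lambda_a(x)$ for $a\in\Lambda$ and $\mu_c(x)$ for $c\in\mathbb Z_3$ with the following property. Put
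$$N(x,y)=\bigvee_{c\in\mathbb Z_3}\big(\mu_c(x)\wedge \mathrm{dist}(x,y)\le r\wedge\mu_{c+1}(y)\big).$$
For every finite rooted $\Lambda$-labeled tree $T$, there are a model of $\varphi$ and a map $\pi$ from its labeled elements onto $T$ such that

- each labeled element $b$ has exactly the label of $\pi(b)$;
- $N(b,b')$ holds iff $b,b'$ are labeled and $\pi(b')$ is a child of $\pi(b)$.

An FO²-sentence $\varphi$ *encodes graphs* if, from every finite $\Lambda$, one can compute FO²$(\Sigma)$-formulas $\lambda_a(x)$ and $e(x,y)$ with the following property. Every finite $\Lambda$-labeled bipartite graph without isolated vertices is isomorphic to the labeled graph that these formulas define on the labeled elements of some model of $\varphi$.

If $\psi(x)$ is in GF, then $\Diamond\psi=\exists y(N(x,y)\wedge\psi(y))$ can be written in GF by nesting $r$ guarded steps.

**Lemma 5.** *If $\varphi$ encodes trees or graphs, then, in the respective fragment, there is a $c$ with $g_\varphi(ck)\ge\mathrm{tow}(k)$ for all $k\ge1$.*

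*Proof.* There are $\mathrm{tow}(k)$ unlabeled trees of height at most $k$ whose roots are pairwise distinguished by modal formulas of depth $k$. Place each below a new root with a special label. If $\varphi$ encodes trees, the modal formulas translate into formulas of depth $O(k)$ that distinguish the corresponding models. If $\varphi$ encodes graphs, do the same after adding the depth modulo 3 to the labels, which makes the child relation definable. ∎

**Theorem 6.** *If $\varphi$ encodes trees, then $\mathrm{CE}_{\rm GF}(\varphi)$ is $\Pi^0_1$-complete.*

*Proof.* Take an instance $(u_1,v_1),\dots,(u_n,v_n)$ of Post's correspondence problem with nonempty words. Let $\Lambda=\{1,\dots,n,\triangleright,\triangleleft\}$. Regard $\triangleright,\triangleleft$ also as new letters, and put $u_a=v_a=a$ for $a\in\{\triangleright,\triangleleft\}$. The GF$(\Sigma)$-sentence $\theta_1$ says:

- no element has two labels, and some element has label $\triangleright$;
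- every element with a label other than $\triangleleft$ has an $N$-successor;
- every $N$-successor has a label other than $\triangleright$;
- no $N$-successor of a $\triangleright$-element has label $\triangleleft$.

The sentence $\theta_2$ describes two heads that compare the $u$-word and the $v$-word along $N$-paths. It uses new binary predicates $D_{p,q}$ and has the conjunct $\exists x(\lambda_\triangleright(x)\wedge D_{1,1}xx)$. Whenever the $p$-th letter of $u_i$ equals the $q$-th letter of $v_j$, it also has the conjunct
$$\forall xy\big(D_{p,q}xy\wedge\lambda_i(x)\wedge\lambda_j(y)\to\exists x'y'(S(x,x')\wedge S'(y,y')\wedge D_{p',q'}x'y')\big).$$
If $p<|u_i|$, then $S$ is equality and $p'=p+1$. Otherwise $S=N$ and $p'=1$. We define $S',q'$ in the same way from $q$ and $v_j$. If the common letter is $\triangleleft$, the conclusion is replaced by falsity.

Each conclusion unfolds into disjunctions and nested steps $\exists z(\mathrm{dist}(x,z)\le1\wedge\gamma(z,y))$ that move one head. We guard these steps by $Hxyz$, for a new ternary predicate $H$. As $H$ occurs only positively, it can always be interpreted as the full relation. We obtain a GF-sentence $\chi=\theta_1\to\theta_2$.

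Suppose that there is no solution. We show that every $\Sigma$-structure expands to a model of $\chi$, and may assume that it satisfies $\theta_1$. Choose an $N$-path from a $\triangleright$-element that is infinite or ends at its first $\triangleleft$-element. Its labels spell a $u$-word and a $v$-word. Let the $D_{p,q}$ record the pairs of positions with equal offset in these words, up to and including the first mismatch if there is one. The heads never both read $\triangleleft$, since that would yield a solution. Thus $\theta_2$ holds.

Now let $i_1\cdots i_s$ be a solution. Let $\psi$ say that $\theta_1$ holds and that every $N$-path with at most $s+1$ edges from a $\triangleright$-element is labeled by a prefix of $\triangleright\, i_1\cdots i_s\,\triangleleft$. Encoding the path with these labels gives a model of $\varphi\wedge\psi$. In a model of $\psi\wedge\chi$, the heads would have to advance until both read $\triangleleft$, which is forbidden. So $\psi$ is a witness. ∎

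**Theorem 7.** *If $\varphi$ encodes graphs, then $\mathrm{CE}_{{\rm FO}^2}(\varphi)$ is $\Pi^0_1$-complete, already for extensions whose only new predicate is unary.*

*Proof.* It is $\Sigma^0_1$-complete whether a tiling system can tile some finite rectangle with given tiles $t_0\neq t_1$ in the lower left and upper right corners. This follows from the usual encoding of Turing machines, see [10].

A label consists of a tile, coordinates in $\mathbb Z_3^2$, and a subset of the flags *right* and *top*. Let $R_h(x,y)$ say that $e(x,y)$ holds and the coordinates increase by $(1,0)$. Define $R_v$ likewise with $(0,1)$. The sentence $\theta_1$ says:

- no element has two labels, and some element has tile $t_0$;
- the ends of an $R_h$-edge match horizontally and agree on *top*;
- the ends of an $R_v$-edge match vertically and agree on *right*;
- a labeled element has an $R_h$-successor unless it is flagged *right*, and an $R_v$-successor unless it is flagged *top*;
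- an element with both flags has tile $t_1$.

Write $\Diamond_h,\Diamond_v$ for the existential modalities of $R_h,R_v$. With a new unary predicate $P$, put $\chi=\theta_1\to\theta_2$, where
$$\theta_2=\big(\exists x\,Px\wedge\forall x(Px\to\Diamond_hP\vee\Diamond_vP)\big)\ \vee\ \exists x(\Diamond_h\Diamond_vP\wedge\Diamond_v\Diamond_h\neg P).$$

Suppose that some $\Sigma$-structure has no expansion to a model of $\chi$. Then it satisfies $\theta_1$ and has no infinite $(R_h\cup R_v)$-path. Moreover, an $R_hR_v$-path and an $R_vR_h$-path with the same start have the same end. From an element with tile $t_0$, follow $R_h$ to the first flag *right*, and also follow $R_v$ to the first flag *top*. This gives a bottom row and a left column. The remaining cells can be filled in one at a time: the flags ensure that both required successors exist, and these coincide. The result is a tiling.

Conversely, given a tiling, take a model of $\varphi$ that encodes the tiled grid. Position $(i,j)$ is defined in it by an FO²-formula $p_{ij}(x)$, saying that $x$ is labeled and that its longest incoming $R_h$-path and $R_v$-path have lengths $i$ and $j$. Let $\psi$ say that $\theta_1$ holds, that each $p_{ij}$ holds at exactly one element, and that $R_h,R_v$ are exactly the grid relations on these elements. No model of $\psi$ satisfies $\theta_2$, so $\psi$ is a witness. ∎

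In both proofs, either there is a witness or every $\Sigma$-structure expands to a model of $\chi$. As in [1], undecidability therefore persists when witnesses may come from a larger fragment or use helper predicates. It also holds for model-theoretic conservativity.

## 4 Characterizations

### The guarded fragment

A GF-formula is *local* if none of its subformulas is a sentence. The truth of a local formula of depth $d$ at an element depends only on the substructure within distance $d$. By pulling out subsentences, every GF-sentence can be written as a Boolean combination of sentences $\exists x\,\psi(x)$ with $\psi$ local. This has two consequences.

**(G1)** The theory of a structure is determined by the set of theories of its components.

**(G2)** If $\mathfrak A,\mathfrak A'$ are finite, connected and inequivalent, then some local formula holds everywhere in $\mathfrak A$ and nowhere in $\mathfrak A'$.

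For (G2), take a local $\psi(x)$ that is satisfied in just one of the two structures. Use "$\psi$ holds within distance $j$" for large $j$, or its negation.

For a GF-formula $\theta$, the *$\theta$-type* of an element $a$ records which $\Sigma$-atoms and which subformulas of $\theta$ hold when all variables are mapped to $a$.

**Lemma 8.** *Let $\mathcal M$ be a set of structures that agree on the subsentences of $\theta$, and let $\mathfrak J\in\mathcal M$. Let $\mathfrak B$ be a union of pieces, each a copy of a component of a member of $\mathcal M$, such that every component of $\mathfrak J$ is copied. Assume that two pieces share at most one element, and that the originals of a shared element have the same $\theta$-type. Then each subformula of $\theta$ holds in $\mathfrak B$ at a tuple from a piece iff it holds at the original of that tuple.*

*Proof.* We use induction on subformulas. Atoms and Boolean connectives are immediate. Consider $\exists\bar y(\alpha\wedge\psi)$ at a tuple $\bar b$ from a piece $P$.

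If the formula holds at the original and $\bar b$ is nonempty, then the values of $\bar y$ lie in the same component and have copies in $P$. If $\bar b$ is empty, they can be found in a component of $\mathfrak J$.

Conversely, suppose that the formula holds in $\mathfrak B$. Because of the guard, $\bar b$ and the values of $\bar y$ lie in a single piece $P'$. So the formula holds at the original of $\bar b$ with respect to $P'$. If $P'\neq P$, then $\bar b$ is empty or consists of copies of the one shared element, and the assumptions transfer the formula to the original with respect to $P$. ∎

We say that $\varphi$ *has $m$ phases* if there are finite models $\mathfrak J,\mathfrak M_0,\dots,\mathfrak M_{m-1}$ of $\varphi$ that agree on its subsentences, and components $\mathfrak A_i$ of $\mathfrak M_i$, such that

- each $\mathfrak A_i$ has at least two elements;
- the $\mathfrak A_i$ are inequivalent to each other and to all components of $\mathfrak J$;
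- there are $a_i\in A_i$ that all have the same $\varphi$-type, taken in $\mathfrak M_i$.

**Lemma 9.** *From $3|\Lambda|+1$ phases, one can compute formulas as in Definition 4 for $\Lambda$-labeled trees.*

*Proof.* Assign a phase $i\ge1$ to each pair in $\Lambda\times\mathbb Z_3$. Phase 0 will represent edges. By (G2), we find local formulas $\kappa_i(x)$ that hold throughout $\mathfrak A_i$, and nowhere in $\mathfrak J$ or in the other $\mathfrak A_j$. Let $d\geq1$ bound their depths and the diameters of the $\mathfrak A_i$. Choose a neighbor $b_i\ne a_i$ of each $a_i$.

An *$i$-chain* of even length $\ell$ has a spine $s_0,\dots,s_\ell$ and, for each $j<\ell$, a copy of $\mathfrak A_i$ containing $s_j$ and $s_{j+1}$. Spine elements with even index are copies of $a_i$, and those with odd index are copies of $b_i$. The copies are otherwise disjoint. By Lemma 8 with $\mathcal M=\{\mathfrak A_i\}$, every element of an $i$-chain satisfies $\kappa_i$ and no other $\kappa_j$.

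Put $\ell=4d+2$. Given a tree $T$, take for each node $v$ an $i$-chain $R_v$ of length $\ell$, where $i$ corresponds to the label of $v$ and its depth modulo 3. For each edge $\{v,w\}$, take a 0-chain of length $4\ell$ and identify its ends with the first spine elements of $R_v$ and $R_w$. Call the identified elements *junctions*. Finally, add a disjoint copy of $\mathfrak J$. By Lemma 8, the result is a model of $\varphi$.

By locality, an element of an $i$-chain at distance more than $d$ from all junctions still satisfies $\kappa_i$ and no other $\kappa_j$. Every element of a chain is within distance $2d+1$ of such an element of the same chain. For $i\ge1$, let $\nu_i(x)$ say that $\kappa_i$ holds everywhere within distance $2d+1$ of $x$. Then $\nu_i$ holds only in the $R_v$ that are $i$-chains, and it holds at their last spine elements.

Let $\lambda_a$ and $\mu_c$ be the disjunctions of the $\nu_i$ whose pair contains $a$ and $c$, respectively. Map the labeled elements of $R_v$ to $v$. If $v,w$ are equal or adjacent, then elements of $R_v$ and $R_w$ have distance at most $4\ell+2(\ell+d)<8\ell$. Otherwise their distance is at least $8\ell$. Thus $r=8\ell-1$ is as required. ∎

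**Theorem 10.** *A GF-sentence encodes trees iff it has infinitely many completions. This property is decidable.*

*Proof.* One direction is Lemma 5. For the other, let $\varphi$ have infinitely many completions. By the finite model property, it has infinitely many pairwise inequivalent finite models. Infinitely many of these agree on the subsentences of $\varphi$, and we let $\mathfrak J$ be one of them. By (G1), their components fall into infinitely many equivalence classes.

There are only finitely many one-element structures, components of $\mathfrak J$, and $\varphi$-types. So $\varphi$ has $m$ phases for every $m$. Phases can be found by exhaustive search, and Lemma 9 applies.

By Lemma 9, four phases already suffice to encode paths of all lengths, which gives infinitely many completions. Having infinitely many completions is thus equivalent to having four phases, and is semidecidable. Having finitely many is semidecidable too, since it means that $\varphi$ entails a finite disjunction of sentences $\delta_{\mathfrak A}$. ∎

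### The two-variable fragment

The gluing argument is not available in FO², which also constrains pairs of unrelated elements. We analyze instead how much freedom the base leaves in connecting two elements.

A *link* is an atomic 2-type $\tau(x,y)$ for $\Sigma$ that contains $x\ne y$. Its converse is $\tau^-$. We write $\langle\tau\rangle Y$ for $\exists y(\tau(x,y)\wedge Y(y))$.

A *test system* is a finite sequence of *tests* $X(x)\wedge\langle\tau\rangle Y$, where $X$ and $Y$ are Boolean combinations of one-variable atoms and earlier tests. A *class* is a truth assignment to these atoms and tests. We identify it with the formula and the set of elements that it defines. A *frame* consists of a test system and the set of classes realized in some structure. Its *models* are the structures that realize exactly these classes. They are defined by an FO²-sentence.

By induction, every FO²-formula with at most one free variable is equivalent to a Boolean combination of atoms and tests from some system. Indeed, $\exists y\,\psi(x,y)$ is handled by treating $y=x$ separately and distinguishing cases according to the link and the class of $x$. Fix such a system for $\varphi$. The models of $\varphi$ are then exactly the models of finitely many computable frames, the *frames of $\varphi$*.

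Consider a frame. Let $X\wedge\langle\tau\rangle Y$ be a test and $C$ a class satisfying $X$. The pair $(\tau,Y)$ is a *demand* of $C$ if the test is true in $C$, and a *prohibition* of $C$ otherwise.

The set $\mathrm{Al}(C,D)$ of *allowed* links consists of the links $\tau$ that agree with the atoms of $C$ and $D$ and violate no prohibition. That is, $C$ has no prohibition $(\tau,Y)$ with $D\models Y$, and $D$ has no prohibition $(\tau^-,Y)$ with $C\models Y$. We use the following terms.

- $C$ is *royal* if $\mathrm{Al}(C,C)=\emptyset$, and *free* otherwise. A royal class has exactly one element in each model.
- Two free classes $C,D$, possibly equal, are *coupled* if $|\mathrm{Al}(C,D)|\ge2$.
- A *block* is a connected component of the coupling relation, restricted to the classes that are coupled with some class.
- A model *splits $C$ at $D$ by $\tau$* if $\langle\tau\rangle D$ holds at some but not all elements of $C$.

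If a model splits $C$ at $D$, then $C$ is free and at least two links occur from $C$ to $D$. So $D$ is royal or coupled with $C$.

**Definition 11.** A block $K$ is *rigid* if no model splits a class in $K$. It is *simple* if

1. no model splits a class in $K$ at a royal class, and
2. $K=\{C,C^*\}$, possibly with $C=C^*$, where $\{C,C^*\}$ is the only coupled pair in $K$ and $|\mathrm{Al}(C,C^*)|=2$.

A frame is *tame* if each of its blocks is rigid or simple. The sentence $\varphi$ is *tame* if all its frames are.

Tameness is decidable, because the existence of a split is an instance of FO²-satisfiability. There are three kinds of simple block. If $C\neq C^*$, the two links describe a bipartite graph. If $C=C^*$, they are either both symmetric and describe a graph, or converse to each other and describe a tournament.

**Example 12.** The sentence $\varphi_{\rm gr}$ has a single class with two allowed links, and is tame. So are the axioms for tournaments and for bipartite graphs whose sides are marked by a unary predicate. If an unconstrained unary predicate is added to $\varphi_{\rm gr}$, one obtains a block of two classes that is neither rigid nor simple.

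The sentence $\varphi_{\rm or}$ has one class with three allowed links. Two directed triangles with a common vertex split this class, so $\varphi_{\rm or}$ is not tame.

To show that all sentences that are not tame encode graphs, we need a way to build models.

**Lemma 13.** *Assign a class of a frame to each element of a countable set $B$, using every class. For $b\ne b'$, let $\mathrm{List}(b,b')$ be a nonempty set of allowed links, with $\mathrm{List}(b',b)=\mathrm{List}(b,b')^-$. Suppose that for each $b$ and each demand $(\tau,Y)$ of its class, the elements whose class satisfies $Y$ include*

- *some $b'$ with $\mathrm{List}(b,b')=\{\tau\}$, or*
- *infinitely many $b'$ with $\tau\in\mathrm{List}(b,b')$.*

*Then links can be chosen from the lists so that every element has its assigned class.*

*Proof.* Enumerate the pairs of an element and a demand for which the second alternative holds. Satisfy each in turn with a pair of elements whose link has not yet been chosen. Choose the remaining links arbitrarily from the lists. All demands are met and no prohibition is violated. By induction along the test system, all tests have their assigned values. ∎

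A model $\mathfrak A$ of the frame yields *standard lists*. Keep its royal elements and take countably infinitely many copies of every other element. A pair containing a royal element gets the link of its originals as its only choice. Every other pair gets all allowed links. The hypothesis of Lemma 13 holds: a demand that is met in $\mathfrak A$ by a pair with a royal element falls under the first alternative, and any other demand falls under the second.

Suppose that a model splits $C$ at $D$ by $\tau$. Adding the test $C\wedge\langle\tau\rangle D$ gives a *refined frame*. In it, $C$ is replaced by a class $C_0$ with the prohibition $(\tau,D)$ and a class $C_1$ with the demand $(\tau,D)$. The allowed links are inherited, except for those excluded by the new prohibition. In particular, $C_1$ is free. We will repeatedly use the following fact.

**(∗)** In every demand $(\sigma,Y)$ of the refined frame, $Y$ holds in both of $C_0,C_1$ or in neither.

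The split is a *fork* if $C_0$ is coupled with some class of the refined frame.

**Lemma 14.** *If a frame is not tame, then it or one of its refinements has a fork.*

*Proof.* Splitting a class in a block at a royal class is always a fork, since no link between free classes is lost. Let $K$ be a block that is neither rigid nor simple. We may thus assume that $K$ satisfies Condition 1 of Definition 11 and violates Condition 2.

Some model splits a class $C\in K$ at a class $D$ by a link $\tau$, and $D$ is coupled with $C$. Suppose that this split is not a fork. We find a fork in the refined frame by modifying its standard lists.

*Case $D\ne C$.* Here $C_0$ is free. As it is coupled with no class, $\mathrm{Al}(C,D)=\{\tau,\rho\}$ for some $\rho$, and $C$ is coupled only with $D$. Since Condition 2 fails, $D$ is coupled with some $E\ne C$, possibly $D$ itself.

Pick an element $d$ of $D$ and put $\mathrm{List}(b,d)=\{\tau\}$ for all $b$ in $C_1$. Also put $\mathrm{List}(b,d')=\{\rho\}$ for one $b$ in $C_1$ and one $d'\ne d$ in $D$. Only $d$ loses infinitely many candidates for a demand, and only for the link $\rho^-$ into $C_1$. By (∗), such demands are met in $C_0$.

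Lemma 13 now gives a model that splits $D$ at $C_1$ by $\rho^-$. This is a fork, because the links within $D$ and between $D$ and $E$ are unaffected.

*Case $D=C$.* Suppose that $C_0$ is free. Then $\mathrm{Al}(C_0,C_1)=\mathrm{Al}(C,C)\setminus\{\tau\}$ is a singleton and $C$ is coupled only with itself. This is Condition 2, a contradiction. So $C_0$ is royal, which means that $\mathrm{Al}(C,C)=\{\tau,\tau^-\}$. Since Condition 2 fails, $C$ is coupled with some $E\ne C$.

Let $c$ be the element of $C_0$. Pick an element $b$ of $E$ and change its prescribed link with $c$ to another allowed link. Demands of $c$ that were met by $b$ are met by other copies of the same original. By (∗), demands of $b$ that were met by $c$ have infinitely many candidates in $C_1$.

The resulting model splits $E$ at the royal class $C_0$. As $E$ is coupled with $C_1$, this is a fork. ∎

**Theorem 15.** *Every FO²-sentence that is not tame encodes graphs.*

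*Proof.* We work in the frame produced by a fork from Lemma 14. All its models satisfy $\varphi$. Let $C_0$ be coupled with $Z$. We may assume $Z\ne C_0$, since $\mathrm{Al}(C_0,C_0)\subseteq\mathrm{Al}(C_0,C_1)$. Note also that $\mathrm{Al}(C_0,Z)\subseteq\mathrm{Al}(C_1,Z)$. Fix $\rho\in\mathrm{Al}(C_0,Z)$ and define
$$U=C_0,\qquad V=Z\wedge\langle\rho^-\rangle C_0,\qquad W=C_1\wedge\neg V.$$
Let $e(x,y)$ define the undirected graph of $\rho$-links from $U\cup W$ to $V$.

*Claim.* Let $G$ be a countable, locally finite graph without isolated vertices, whose vertices are partitioned into infinite sets $U,V,W$. Assume that all edges join $U\cup W$ to $V$, and that each vertex in $V$ has a neighbor in $U$. Then the above formulas define $G$ and its partition in some model of the frame.

Start with standard lists and identify $U$ with $C_0$. If $Z\ne C_1$, identify $V$ with $Z$ and $W$ with $C_1$. If $Z=C_1$, identify $V\cup W$ with $C_1$. For $b\in U\cup W$ and $b'\in V$, put $\mathrm{List}(b,b')=\{\rho\}$ if they are adjacent, and remove $\rho$ from the list otherwise. If $Z=C_1$, also remove $\rho$ from the lists from $U$ to $W$. All lists remain nonempty.

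As $G$ is locally finite, only two kinds of demand can lose infinitely many candidates.

- An element of $U\cup W$ may need a $\rho$-link into $Z$. Its neighbor in $V$ provides one.
- An element of $Z$ may need a $\rho^-$-link into $C_0$ or $C_1$, and by (∗) either class will do. An element of $V$ uses its neighbor in $U$. If $Z=C_1$, an element of $W$ uses the other elements of $W$, whose lists are unchanged.

The claim follows from Lemma 13.

It remains to define labels. Let $|\Lambda|=m$, and let $G_0$ be a finite $\Lambda$-labeled bipartite graph without isolated vertices. Number the labels $1,\dots,m$ on its left side and $m+1,\dots,2m$ on its right side. Build $G$ as follows.

1. Put the left vertices into $U$ and the right vertices into $V$.
2. Give each right vertex a new neighbor in $W$.
3. Attach to each vertex with number $i$ a new path, alternating between $U$ and $V$, that ends at distance $i+1$ from the set of right vertices.
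4. Add infinitely many disjoint paths of the form $U$–$V$–$W$.

The claim applies to $G$. The *level* of a vertex is its distance in $G$ from the set of $V$-vertices with a neighbor in $W$. Its *height* is the greatest level that it reaches along a path of strictly increasing levels. Each fixed level and height is FO²-definable.

For $i\le m$, the left vertices with number $i$ are exactly the vertices of level 1 and height $i+1$, because all new vertices of level 1 have height 1 or at least $m+2$. For $i>m$, the right vertices with number $i$ are exactly the vertices of level 0 and height $i+1$. Each $\lambda_a$ is the disjunction of the two formulas for $a$. ∎

## 5 Decidability and Complexity

We now show that the theories of the finite models of a tame frame can be coded by words, and that the codes consistent with an extension form a regular language. For graphs, the code records the repeated removal of isolated and dominating vertices, familiar from threshold graphs [8].

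Fix a tame frame and a model $\mathfrak A$. A class $C$ is *active* if it belongs to a simple block, and then $C^*$ is its *partner* in that block. The *sort* of an element $a$ of $C$ consists of $C$ and all pairs $(\tau,D)$ such that $a$ satisfies $\langle\tau\rangle D$, omitting $D=C^*$ if $C$ is active.

All elements of a class in a block have the same sort. For rigid blocks this holds by definition. For simple blocks, recall that splits occur only at royal or coupled classes.

We partition $A$ into *cells*, in stages. At stage 0, the elements are grouped by sort, and the cells of active classes are *open*. To pass from stage $j$ to $j+1$, consider each $a$ in the open cell of an active class $C$. Let $L(a)$ be the set of links from $a$ to other elements in the open cell of $C^*$. The elements with $|L(a)|=2$ form the new open cell of $C$. The others are grouped by $L(a)$ into *closed* cells, which never change again.

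A cell closed in this step has the *name* $(\text{sort},j+1,L(a))$. Cells that are not closed are named by their sort. The *$j$-record* of $\mathfrak A$ lists the names of the nonempty cells at stage $j$ and says which of them are singletons. It determines all earlier records, and there are $2^{O(j)}$ possible $j$-records.

**Lemma 16.** *If two models of a tame frame have the same $j$-record, then elements in equally named cells of stage $j$ satisfy the same FO²$(\Sigma)$-formulas of depth at most $j$.*

*Proof.* We use induction on $j$, the case $j=0$ being clear. Let $a$ be in a cell $P$ of stage $j+1$ and class $C$. Let $Q$ be a nonempty cell of stage $j$ and class $D$. It suffices to show that the record and the names of $P,Q$ determine the set of links from $a$ to $Q\setminus\{a\}$. They determine whether $Q=\{a\}$, so assume that $Q\neq\{a\}$.

- If $D$ is royal, or $C,D$ are coupled in a block that is not simple, then $Q$ is the whole class $D$. The set is given by the sort of $a$.
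- If $C$ is royal, the set is given by the sort of $Q$.
- If $C,D$ are free and not coupled, the set is the singleton $\mathrm{Al}(C,D)$.
- Otherwise $C$ is active and $D=C^*$. If both $Q$ and the cell of $a$ were open at stage $j$, the set is $L(a)$, which the name of $P$ determines. If not, consider whichever of $P,Q$ was closed first, or either in case of a tie. Its name gives the only link that its elements can have to elements of the other. ∎

If $\mathfrak A$ is finite, some stage closes no cell and the record is constant from then on. By Lemma 16, finite models with the same final record are equivalent. The converse also holds: the cell with a given name is defined by an FO²-formula independent of $\mathfrak A$, and FO² can express that it is a singleton.

To obtain the word $w(\mathfrak A)$, list the elements cell by cell. The closed cells come first, ordered by the stage at which they were closed, and then come the remaining cells. Ties are broken by a fixed order on sorts and sets of links. Replace each element by the name of its cell, with the stage reduced modulo 2. The alphabet is finite, and we call the letters of closed cells *closed*.

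The cells are the maximal runs of equal letters. Their stages can be recovered from the changes of parity, because cells are closed at consecutive stages. Let $\mathrm{trunc}$ shorten every run of length greater than two to length two. For finite models of the frame, we have shown that
$$\mathfrak A\text{ and }\mathfrak B\text{ are equivalent}\iff\mathrm{trunc}(w(\mathfrak A))=\mathrm{trunc}(w(\mathfrak B)).\tag{†}$$

The next lemma is proved in the appendix. An *ordered model* is a finite model in which the predicate $<$ is a strict linear order.

**Lemma 17.** *Let $\chi$ be an FO²-sentence which implies that each element satisfies exactly one of certain unary letter predicates. An NFA for the words spelled by its ordered models can be constructed in doubly exponential time.*

For an FO²-sentence $\chi$, let $\mathrm{Words}(\chi)$ be the set of words $w(\mathfrak A)$, where $\mathfrak A$ ranges over the $\Sigma$-reducts of the finite models of $\chi$ and the frame.

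**Lemma 18.** *For a fixed tame frame, an NFA for $\mathrm{Words}(\chi)$ can be constructed from $\chi$ in doubly exponential time.*

*Proof.* Take new predicates for $<$ and for the letters. Let the FO²-sentence $\chi'$ assert $\chi$, the frame, and the following:

- every element has exactly one letter, and this letter gives its sort;
- closed letters precede all other letters;
- an element with a closed letter has only links listed in that letter to larger elements of its partner class;
- every other element of an active class has both allowed links to the set of elements of its partner class whose letters are not closed.

Every finite model of $\chi$ and the frame satisfies $\chi'$ when it is ordered and labeled as in the definition of $w$.

Conversely, consider any ordered model of $\chi'$. A *round* is a maximal factor of closed letters with the same parity. We impose two further conditions.

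1. The first round, if there is one, has parity 1. The letters within each round, and the letters that are not closed, appear in the fixed order.
2. Let $S$ be the suffix that begins with some round. The links from an element of that round to the part of its partner class in $S$ are exactly those listed in its letter. Every element of a later round has both allowed links to the part of its partner class in $S$.

The models just described satisfy these conditions. If the conditions hold, then by induction on $j$, the $j$-th round consists of the elements closed at stage $j$, with the correct letters. So the word spelled is $w$ of the $\Sigma$-reduct.

Both conditions can be checked on the word alone. Indeed, if two elements belong to partner classes and one has a closed letter, their link is dictated by the letter of the smaller one. The conditions are thus expressed by a fixed first-order sentence on words, which defines a regular language. Intersect this language with the one that Lemma 17 provides for $\chi'$. ∎

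**Theorem 19.** *If $\varphi$ is a tame FO²-sentence, then $g_\varphi(k)\le2^{O(k)}$ and $\mathrm{CE}_{{\rm FO}^2}(\varphi)$ is in 2ExpSpace.*

*Proof.* The first claim follows from Lemma 16 by counting records in each frame of $\varphi$. For the second, note that equivalent structures are models of the same frame. By Lemma 2 and (†), $\chi\in\mathrm{CE}_{{\rm FO}^2}(\varphi)$ iff
$$\mathrm{trunc}(\mathrm{Words}(\top))\subseteq\mathrm{trunc}(\mathrm{Words}(\chi))$$
holds for every frame of $\varphi$. The map $\mathrm{trunc}$ is computed by a fixed finite transducer. By Lemma 18, it remains to test inclusion between NFAs of doubly exponential size, and NFA inclusion is in PSpace. ∎

We can now state the classification.

**Theorem 20.** *Let $F$ be FO² or GF, and let $\varphi$ be an $F$-sentence. Exactly one of the following holds.*

1. *$g_\varphi(k)\le2^{O(k)}$, and $\mathrm{CE}_F(\varphi)$ is decidable: it is in 2ExpSpace for FO² and in 2ExpTime for GF.*
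2. *$g_\varphi(ck)\ge\mathrm{tow}(k)$ for some $c$ and all $k\ge1$, and $\mathrm{CE}_F(\varphi)$ is $\Pi^0_1$-complete.*

*For FO², the first case holds iff $\varphi$ is tame. For GF, it holds iff $\varphi$ has finitely many completions. Given $\varphi$, it is decidable which case holds.*

*Proof.* For FO², combine Theorems 7, 15 and 19 with Lemma 5, and recall that tameness is decidable.

For GF, Theorems 6 and 10 and Lemma 5 cover the case of infinitely many completions and the decidability of the criterion. If there are finitely many completions, then $g_\varphi$ is bounded and $\varphi$ is equivalent to a finite disjunction of sentences $\delta_{\mathfrak A}$. By Lemma 2, $\chi\in\mathrm{CE}_{\rm GF}(\varphi)$ iff $\delta_{\mathfrak A}\wedge\chi$ is satisfiable for each of them. ∎

In particular, tameness does not depend on the test system chosen for $\varphi$.

For GF², the satisfiability tests in the last proof are in ExpTime, and the general problem is in 2ExpTime [1]. In the appendix, we carry out the lower bound argument of [1, 2] inside an arbitrary base that encodes trees. This gives our last result.

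**Theorem 21.** *Let $\varphi$ be a GF²-sentence. Then $\mathrm{CE}_{{\rm GF}^2}(\varphi)$ is in ExpTime if $\varphi$ has finitely many completions, and 2ExpTime-complete otherwise.*

## 6 Conclusion

In FO² and GF, decidability of conservativity over a fixed sentence is determined by how fast the number of its distinguishable models grows. In GF, any infinite variety of models can be used to encode computations. In FO², graphs, tournaments and bipartite graphs allow an intermediate behavior, where theories are coded by words and conservativity becomes inclusion of regular languages.

We have not determined the exact complexity for tame FO²-sentences, not even for $\varphi_{\rm gr}$. Our decision procedures also assume that witnesses use exactly the signature of the base. A classification remains open when witnesses are restricted to a smaller signature or may use helper predicates.

## A Proofs for Section 5

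**Proof of Lemma 17.** One-letter words can be tested directly. On structures with at least two elements, we may add unary predicates and assume that $\chi$ is in Scott normal form [5],
$$\forall xy\,\alpha\ \wedge\ \bigwedge_{i=1}^m\forall x\exists y(x\ne y\wedge\beta_i),$$
with $m\geq1$ and with $\alpha,\beta_i$ quantifier-free. The increase in size is polynomial.

A *skeleton* is an ordered model $\mathfrak S$ together with a set $\Theta_g$ of atomic 1-types for each gap $g$ before, between or after its elements, such that:

1. for each $t\in\Theta_g$, one can extend $\mathfrak S$ to an ordered model by a single element of type $t$ in gap $g$;
2. for $t\in\Theta_g$ and $t'\in\Theta_{g'}$ with $g\le g'$, some atomic 2-type contains $x\neq y$, $x<y$, $\neg(y<x)$, $t(x)$ and $t'(y)$, and satisfies $\alpha(x,y)\wedge\alpha(y,x)$.

Into each gap $g$, we can insert any sequence of elements with types in $\Theta_g$. Condition 1 supplies their 2-types with $\mathfrak S$ and meets their existential requirements. Condition 2 supplies the 2-types among them. A skeleton thus yields a language $\Gamma_0^*a_1\Gamma_1^*\cdots a_n\Gamma_n^*$ all of whose words are spelled by ordered models.

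We show that the word of every ordered model $\mathfrak A$ arises from a skeleton of exponential size. For each element, choose at most $m$ *supporters* that meet its existential requirements. Let $M_0$ contain the $m$ smallest and the $m$ largest elements of each atomic 1-type, or all of them if there are fewer. For $i=0,1$, let $M_{i+1}$ be $M_i$ together with the supporters of its elements.

Consider $a\notin M_1$. If $j$ of its supporters have type $t$ and lie below $a$, then the $j$ smallest elements of type $t$ also lie below $a$, and they belong to $M_0$. Redefine the 2-types between $a$ and these elements to be those between $a$ and the $j$ supporters. Do this for all $t$, and symmetrically above $a$.

The changes preserve the order and $\forall xy\,\alpha$. They affect only pairs with one element in $M_0$ and the other outside $M_1$. So the elements of $M_1$ keep their supporters in $M_2$, and all other elements now have supporters in $M_0$.

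Let $\mathfrak S$ be the restriction of the modified structure to $M_2$. Let $\Theta_g$ consist of the types of the omitted elements in gap $g$. Condition 1 holds by construction. For Condition 2, the smallest element of type $t$ lies before $g$ and the largest element of type $t'$ lies after $g'$, so their 2-type is as required.

Finally, $|M_2|$ is at most $2m(m+1)^2$ times the number of atomic 1-types. All skeletons of this size can be enumerated in doubly exponential time, and we take the union of their languages. ∎

**Proof of Theorem 21.** It remains to prove hardness when $\varphi$ has infinitely many completions. By Theorem 10, $\varphi$ encodes trees. Since $\Sigma$ has arity at most two, the labels and $\Diamond$ are expressible in GF².

Fix an alternating Turing machine with a 2ExpTime-hard word problem [11]. We may assume that all its computations halt, and that every non-halting configuration has two successors, given by moves $d\in\{0,1\}$. Configurations are words of length $2^n$, with $n$ polynomial in the input length, that begin and end with a marker. The state is part of the scanned symbol. Each inner symbol of a successor configuration is $f(u,d)$, where $u$ consists of the three symbols around the same position in the previous configuration.

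The *main* labels are the triples $(s,d,q)$ of a symbol, a value $d\in\{0,1,\mathit{init}\}$ and a state. There are also two auxiliary labels. The set of labels does not depend on the input.

Each main element has an $n$-bit *position*. Its $i$-th bit is set if the element is followed by an $N$-path of $i$ auxiliary elements, of which exactly the last has the second auxiliary label. From now on, successors and paths refer to $N$ restricted to main elements. The sentence $\theta_1$ says:

- no element has two labels, and some main element has position 0 and $d=\mathit{init}$;
- elements with $d=\mathit{init}$ carry the symbol of the initial configuration at their position, and positions 0 and $2^n-1$ carry the marker;
- along each edge, the position increases by one modulo $2^n$;
- an element with position less than $2^n-1$ has a successor, and all its successors have the same $d$ and $q$ as it has;
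- $q$ is not rejecting, and it agrees with the state in $s$ if there is one;
- an element with position $2^n-1$ has successors for both moves if $q$ is universal, and for some move if $q$ is existential.

A *defect* is a path $x_1x_2x_3\cdots y$ in which $x_2$ has an inner position $K$ and $y$ is the next element with position $K$, such that $y$ has a move $d\in\{0,1\}$ and a symbol other than $f(u,d)$. Here $u$ is the word of symbols at $x_1x_2x_3$.

The sentence $\theta_2$ stores an inner position $K$ in $n$ new unary predicates that are constant on the domain. It also uses new unary predicates $P_u$, and says:

- for some $u$, a path $x_1x_2x_3$ spells $u$, with $x_2$ at position $K$ and $x_3$ in $P_u$;
- every element of $P_u$ whose position is not $K$ has a successor in $P_u$;
- every element of $P_u$ with position $K$ has a move $d\in\{0,1\}$ and a symbol other than $f(u,d)$.

A model of $\theta_1$ expands to a model of $\theta_2$ iff it has a defect. Put $\chi=\theta_1\to\theta_2$. Written with $\Diamond$, this sentence has polynomial size. It becomes a GF²-sentence of polynomial size when we conjoin definitions of new unary predicates that abbreviate its modal subformulas.

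In a model of $\theta_1$ without defects, the required successors trace out an accepting computation tree. So if the machine rejects, every $\Sigma$-structure expands to a model of $\chi$, and the extension is conservative.

If the machine accepts, encode an accepting computation tree, with its auxiliary paths, in a model of $\varphi$. This model satisfies $\theta_1$ and has no defect. In models of $\theta_1$, defects have bounded length, so these two facts are expressed by a GF²$(\Sigma)$-sentence. That sentence is a witness. ∎
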